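\documentclass[reqno,11pt]{amsart}

\usepackage[top=3cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\diag}{diag}

\title[A short proof of well-posedness for anisotropic CBO]
{A Short Proof of Well-posedness for the PDE Model of Anisotropic
Consensus-based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a result of Li and Huang on the nonlinear
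Fokker--Planck equation of anisotropic consensus-based optimization.
Suppose that the objective grows like a positive power of $|x|$ and that
its local Lipschitz constant grows at most polynomially. Then every
bounded probability density with finite fourth moment is the initial
datum of exactly one global density-valued weak solution. When the
consensus trajectory is prescribed, the equation is solved by an explicit
average of dilated and translated copies of the initial density. The
actual trajectory is the fixed point of a contraction. No regularization,
gradient estimate or compactness argument is needed. The formula also
gives a sharp $L^\infty$ bound and shows that $H^k$-regularity of the
initial density persists for every integer $k\ge2$.
\end{abstract}

\maketitle

\noindent
{\small\textbf{MSC (2020):} 35K65, 35Q84, 60H10, 90C26}

\noindent
{\small\textbf{Keywords:} Consensus-based optimization, Component-wise
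noise, Geometric Brownian motion, Weak solutions}

\section{Introduction}

Consensus-based optimization (CBO) searches for a global minimizer of a
function $L:\R^d\to\R$ with a swarm of particles that use only values of
$L$. The method is due to Pinnau, Totzeck, Tse and Martin \cite{PTTM}, and
its mean-field analysis was developed by Carrillo, Choi, Totzeck and Tse
\cite{CCTT}. Carrillo, Jin, Li and Zhu \cite{CJLZ} proposed an
anisotropic version for high-dimensional problems, in which each
coordinate has its own noise amplitude. Its convergence is studied
further in \cite{FKR,BRV}.

Fix $d\ge1$ and $\lambda,\sigma,\beta>0$. The consensus point of a
probability measure $\mu$ on $\R^d$ is
\[
m(\mu):=\frac{\int_{\R^d}x\,e^{-\beta L(x)}\,d\mu(x)}
{\int_{\R^d}e^{-\beta L(x)}\,d\mu(x)} .
\]
For a random vector $X$ we abbreviate $m(\Law X)$ to $m(X)$. Each
particle is attracted to the consensus point of the empirical measure of
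the swarm. In the mean-field limit \cite{HQ,GHV}, a typical particle of
the anisotropic model obeys
\begin{equation}\label{eq:MV}
dX_t^i=\bigl(X_t^i-m_i(X_t)\bigr)\bigl(-\lambda\,dt+\sigma\,dB_t^i\bigr),
\qquad i=1,\dots,d,
\end{equation}
with independent standard Brownian motions $B^1,\dots,B^d$. The
associated Fokker--Planck equation is
\begin{equation}\label{eq:CBO}
\partial_t\rho=\lambda\nabla\cdot\bigl((x-m(\rho_t))\rho\bigr)
+\frac{\sigma^2}{2}\sum_{i=1}^d
\partial_{ii}\bigl((x_i-m_i(\rho_t))^2\rho\bigr).
\end{equation}
Its diffusion degenerates on the $d$ moving hyperplanes
$\{x_i=m_i(\rho_t)\}$.

Measure-valued solutions are well understood. The method of \cite{CCTT}
freezes the consensus trajectory and recovers it by the Leray--Schauder
theorem. Gerber, Hoffmann and Vaes \cite[Theorem~2.3]{GHV} extended it to
a class of models that contains \eqref{eq:MV}. Baldi \cite{Baldi} gave
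another proof, which truncates the coefficients on the space of measures
and applies Sznitman's argument. For a variant with additive noise and a
clipped consensus point, Bianchi, Dragomir and Priser
\cite[Section~4.1]{BDP} solved the frozen equation explicitly and used a
contraction on trajectories.

Density-valued solutions of the isotropic equation, which degenerates at
a single point, are treated in \cite{FS,HLW,Sun}. For \eqref{eq:CBO} they
were constructed by Li and Huang \cite{LH}, whose proof is the only one
known to us. They add a viscosity, cut off the coefficients and derive
weighted gradient bounds. From these they obtain translation estimates in
space and time, by treating thin strips around the hyperplanes
separately. They then apply the Fr\'echet--Kolmogorov theorem, pass to the
limit and construct a narrowly continuous representative. Their
uniqueness proof uses the superposition principle \cite{Trevisan}.

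The purpose of this paper is to prove the same results without any of
these steps. If the consensus trajectory is prescribed, then
\eqref{eq:MV} consists of $d$ scalar linear equations. Hence
$X_t=G_t(X_0+Z_t)$, where $G_t$ is a diagonal matrix of geometric
Brownian motions and the pair $(G_t,Z_t)$ is independent of $X_0$. If
$X_0$ has density $\rho_0$, then $X_t$ has density
\begin{equation}\label{eq:idea}
\rho(t,x)=\E\left[\frac{\rho_0(G_t^{-1}x-Z_t)}{\det G_t}\right].
\end{equation}
The trajectory enters only through the translation $Z_t$, which does not
change Lebesgue or Sobolev norms. The position of the degenerate
hyperplanes therefore plays no role in the estimates.

We work under the hypotheses of \cite{LH}.

\begin{assump}\label{ass}
The function $L$ has a minimum value $L_m$, and there are constants
$\theta\ge0$ and $C_L,c_\ell,c_u,c_0,\ell>0$ such that, for all
$x,y\in\R^d$,
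\begin{enumerate}
\item $|L(x)-L(y)|\le C_L(1+|x|+|y|)^\theta|x-y|$;
\item $c_\ell(|x|^\ell-c_0)\le L(x)-L_m\le c_u(|x|^\ell+1)$.
\end{enumerate}
\end{assump}

The assumption is used only through the next proposition. Its estimates
are known \cite[Propositions~3.1 and~A.4]{GHV}, and we include a short
proof in Section~\ref{sec:apriori}.

\begin{proposition}\label{prop:m}
Under Assumption~\ref{ass}, the map $m$ is narrowly continuous on the set
of probability measures. There is $C>0$, and for every $M>0$ there is
$C_M>0$, such that integrable random vectors $X,Y$ satisfy
\begin{align}
|m(X)|&\le C(1+\E|X|),\label{eq:growth}\\
|m(X)-m(Y)|&\le C_M\,\E|X-Y|\qquad\text{if }\ \E|X|,\,\E|Y|\le M.
\label{eq:lip}
\end{align}
\end{proposition}

To define solutions, we associate with a curve $a:[0,T]\to\R^d$ the
operators
\[
\A_t^a\varphi:=-\lambda\sum_{i=1}^d(x_i-a_i(t))\,\partial_i\varphi
+\frac{\sigma^2}{2}\sum_{i=1}^d(x_i-a_i(t))^2\,\partial_{ii}\varphi .
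\]
The following solution class is that of \cite{LH}.

\begin{definition}[Weak solutions]\label{def:weak}
A function $\rho\ge0$ on $(0,T)\times\R^d$ is a weak solution of
\eqref{eq:CBO} with initial density $\rho_0$ if the following hold.
\begin{enumerate}[(i)]
\item We have $\rho\in L^\infty(0,T;L^p(\R^d))$ for all $2\le p<\infty$,
and
\[
|x|^4\rho\in L^\infty(0,T;L^1(\R^d)),\qquad
\partial_t\rho\in L^2(0,T;H^{-2}_{\mathrm{loc}}(\R^d)).
\]
There is a narrowly continuous curve $(\rho_t)_{t\in[0,T]}$ of
probability measures that starts at $\rho_0(x)\,dx$ and equals
$\rho(t,x)\,dx$ for almost every $t$.
\item With $a(t)=m(\rho_t)$, every
$\varphi\in C_c^\infty([0,T)\times\R^d)$ satisfies
\begin{equation}\label{eq:weak}
\int_{\R^d}\varphi(0,x)\rho_0(x)\,dx
+\int_0^T\!\!\int_{\R^d}(\partial_t\varphi+\A_t^a\varphi)\,d\rho_t\,dt=0.
\end{equation}
\end{enumerate}
\end{definition}

The three statements below contain the existence, uniqueness and
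regularity results of \cite{LH}. The explicit rate in \eqref{eq:Linfty}
and the cases $k>2$ of Lemma~\ref{lem:Hk} are by-products of the proof.

\begin{theorem}[Existence]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\rho_0\in L^\infty(\R^d)$ be a
probability density with finite fourth moment. For every $T>0$,
equation \eqref{eq:CBO} has a weak solution $\rho$ on $(0,T)$ with
initial density $\rho_0$, and
\begin{equation}\label{eq:Linfty}
\|\rho(t)\|_{L^\infty}\le e^{d(\lambda+\sigma^2)t}\|\rho_0\|_{L^\infty},
\qquad 0\le t\le T.
\end{equation}
\end{theorem}

\begin{theorem}[Uniqueness]\label{thm:unique}
Under the hypotheses of Theorem~\ref{thm:main}, there is only one weak
solution with initial density $\rho_0$.
\end{theorem}

\begin{lemma}[$H^k$-regularity]\label{lem:Hk}
Under the hypotheses of Theorem~\ref{thm:main}, suppose also that
$\rho_0\in H^k(\R^d)$ for an integer $k\ge2$. Then
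$\rho\in L^\infty(0,T;H^k(\R^d))$ and
$\partial_t\rho\in L^\infty(0,T;L^2_{\mathrm{loc}}(\R^d))$.
\end{lemma}

Our tools are It\^o's formula, Gr\"onwall's inequality and Banach's fixed
point theorem. In particular, we do not assume that \eqref{eq:MV} is well
posed. The individual ideas have earlier sources. The fixed point map is
that of \cite{CCTT}. Its treatment as a contraction and the proof of
\eqref{eq:lip} are as in \cite[Section~4.1]{BDP}; an invariant set of
trajectories takes the place of clipping or truncation. Variation of
constants for linear stochastic equations \cite[Section~5.6]{KS} and the
transport of densities by stochastic flows \cite{Kunita} are classical.
Geometric Brownian motion appears in CBO for a constant consensus point
in \cite{CJLZ} and for differences of particles with common noise in
\cite{HJK}, and affine stochastic equations appear in
\cite[Appendix~A]{Sun}. Uniqueness is reduced to the linear equation as
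in \cite{HQ,LH} and then proved by the classical duality method, which is
also used in \cite{FS}. What we add is the observation that
\eqref{eq:idea} makes the approximation and compactness arguments
of \cite{LH} unnecessary.

Section~\ref{sec:apriori} solves the frozen problem and estimates its
moments and the consensus point. Section~\ref{sec:density} proves
\eqref{eq:idea}. Section~\ref{sec:existence} finds the fixed point and
proves existence, followed by uniqueness and regularity.

\section{A Priori Estimates for the Frozen Problem}\label{sec:apriori}

From now on the hypotheses of Theorem~\ref{thm:main} are in force and
$T>0$ is fixed. Unless stated otherwise, $C$ depends only on
$d,\lambda,\sigma,\beta,L$ and $T$. Let $B$ be a standard Brownian motion
in $\R^d$, and let $\xi$ be independent of $B$ with density $\rho_0$. Set
\[
g_t^i:=e^{\sigma B_t^i-(\lambda+\sigma^2/2)t},\qquad
G_t:=\diag(g_t^1,\dots,g_t^d).
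\]
The processes $g^i$ are independent, and
\begin{equation}\label{eq:g}
dg_t^i=g_t^i(-\lambda\,dt+\sigma\,dB_t^i),\qquad
\E\bigl[(g_t^i)^{-q}\bigr]=e^{(q\lambda+q(q+1)\sigma^2/2)t}
\quad(q\in\R).
\end{equation}
For a deterministic curve $a\in C([0,T];\R^d)$, define the continuous
processes
\begin{equation}\label{eq:X}
Z_t^{a,i}:=\int_0^t\frac{a_i(s)}{g_s^i}
\bigl((\lambda+\sigma^2)\,ds-\sigma\,dB_s^i\bigr),\qquad
X_t^a:=G_t(\xi+Z_t^a).
\end{equation}

We first check that $X^a$ solves the problem with the consensus point
frozen at $a$.

\begin{lemma}[The frozen equation]\label{lem:frozen}
The curve $\rho_t^a:=\Law X_t^a$ is narrowly continuous, starts at
$\rho_0(x)\,dx$, and satisfies \eqref{eq:weak} for the given curve $a$.
\end{lemma}

\begin{proof}
The first two claims hold because $X^a$ has continuous paths and
$X_0^a=\xi$. By It\^o's product rule,
\begin{align*}
dX_t^{a,i}
&=X_t^{a,i}(-\lambda\,dt+\sigma\,dB_t^i)
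+a_i(t)\bigl((\lambda+\sigma^2)\,dt-\sigma\,dB_t^i\bigr)
-\sigma^2a_i(t)\,dt\\
&=\bigl(X_t^{a,i}-a_i(t)\bigr)(-\lambda\,dt+\sigma\,dB_t^i).
\end{align*}
Hence, for smooth $\varphi$,
\begin{equation}\label{eq:ito}
d\varphi(t,X_t^a)=(\partial_t\varphi+\A_t^a\varphi)(t,X_t^a)\,dt
+\sigma\sum_{i=1}^d\bigl(X_t^{a,i}-a_i(t)\bigr)
\partial_i\varphi(t,X_t^a)\,dB_t^i.
\end{equation}
If $\varphi\in C_c^\infty([0,T)\times\R^d)$, all integrands are bounded.
Integrating over $[0,T]$ and taking expectations gives \eqref{eq:weak}.
\end{proof}

Since $X^a$ is linear in $(\xi,a)$, one estimate controls both its size
and its dependence on $a$.

\begin{lemma}[Moment estimates]\label{lem:moment}
For $a,b\in C([0,T];\R^d)$ and $t\in[0,T]$,
\begin{align}
\E|X_t^a|^4&\le C\Bigl(\E|\xi|^4+\int_0^t|a(s)|^4\,ds\Bigr),
\label{eq:moment}\\
\E|X_t^a-X_t^b|^4&\le C\int_0^t|a(s)-b(s)|^4\,ds.\label{eq:difference}
\end{align}
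\end{lemma}

\begin{proof}
Young's inequality gives
\[
\A_t^a|x|^4\le4\lambda|x|^3|x-a(t)|+6\sigma^2|x|^2|x-a(t)|^2
\le C\bigl(|x|^4+|a(t)|^4\bigr).
\]
Let $\tau_n:=\inf\{t:|X_t^a|\ge n\}\wedge T$ and
$f_n(t):=\E|X_{t\wedge\tau_n}^a|^4\le n^4+\E|\xi|^4$. By \eqref{eq:ito}
with $\varphi=|x|^4$, stopped at $\tau_n$,
\[
f_n(t)\le\E|\xi|^4+C\int_0^t\bigl(f_n(s)+|a(s)|^4\bigr)\,ds.
\]
Gr\"onwall's inequality and Fatou's lemma yield \eqref{eq:moment}. The
argument is equally valid with $\xi$ replaced by $0$. Applied to
$X^a-X^b=GZ^{a-b}$, it gives \eqref{eq:difference}.
\end{proof}

We next estimate the consensus point.

\begin{proof}[Proof of Proposition~\ref{prop:m}]
Put $w:=e^{-\beta(L-L_m)}$, so that $m(X)=\E[Xw(X)]/\E w(X)$. The function
$w$ is locally Lipschitz, with
\[
0<w(x)\le Ce^{-\beta c_\ell|x|^\ell},\qquad
|\nabla w(x)|\le\beta C_L(1+2|x|)^\theta w(x)\quad\text{a.e.}
\]
Thus $w$ and $xw$ are bounded and globally Lipschitz. In particular, $m$
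is narrowly continuous.

Let $r:=1+2\E|X|$. By Markov's inequality, $|X|\le r$ with probability at
least $1/2$, so
\begin{equation}\label{eq:denominator}
\E w(X)\ge\tfrac12e^{-2\beta c_ur^\ell}.
\end{equation}
Let $\gamma:=(4c_u/c_\ell)^{1/\ell}$. For $|x|>\gamma r$ we have
\[
|x|w(x)\le Ce^{-\beta c_\ell|x|^\ell/2}\le Ce^{-2\beta c_ur^\ell}
\le2C\,\E w(X).
\]
For the other $x$ we have $|x|w(x)\le\gamma r\,w(x)$. Therefore
$|m(X)|\le\gamma r+2C$, which is \eqref{eq:growth}.

Finally, $h(x):=(x-m(Y))w(x)$ satisfies $\E h(Y)=0$ and has Lipschitz
constant at most $C(1+|m(Y)|)$. Hence
\[
|m(X)-m(Y)|=\frac{|\E[h(X)-h(Y)]|}{\E w(X)}
\le\frac{C(1+|m(Y)|)}{\E w(X)}\,\E|X-Y|,
\]
and \eqref{eq:lip} follows from \eqref{eq:growth} and
\eqref{eq:denominator}.
\end{proof}

\section{The density estimate}\label{sec:density}

The following change of variables supplies all the integrability required
in Definition~\ref{def:weak}. We fix a Borel version of $\rho_0$ with
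values in $[0,\|\rho_0\|_{L^\infty}]$.

\begin{lemma}[Representation and $L^\infty$-bound]\label{lem:density}
For all $a\in C([0,T];\R^d)$ and $t\in[0,T]$, the measure $\rho_t^a$ has
the density
\begin{equation}\label{eq:density}
\rho^a(t,x):=\E\left[\frac{\rho_0(G_t^{-1}x-Z_t^a)}{\det G_t}\right].
\end{equation}
This function is measurable in $(t,x)$, and
$0\le\rho^a(t,x)\le e^{d(\lambda+\sigma^2)t}\|\rho_0\|_{L^\infty}$.
\end{lemma}

\begin{proof}
Since $a$ is deterministic, $(G_t,Z_t^a)$ is a function of $B$ and is
independent of $\xi$. Given $B$, the vector $X_t^a$ is thus the image of
$\xi$ under the invertible affine map $y\mapsto G_t(y+Z_t^a)$. Its
conditional density is the expression in brackets in \eqref{eq:density}.
Tonelli's theorem gives the formula and the measurability. The upper
bound holds because $\E[(\det G_t)^{-1}]=e^{d(\lambda+\sigma^2)t}$, by
\eqref{eq:g} with $q=1$.
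\end{proof}

\section{Fixed point and existence}\label{sec:existence}

It remains to choose $a$ equal to the consensus trajectory of $\rho^a$.

\begin{proposition}[The consensus trajectory]\label{prop:fixed}
There is exactly one $a\in C([0,T];\R^d)$ such that $a(t)=m(\rho_t^a)$
for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
Define $(\Phi a)(t):=m(\rho_t^a)$. This curve is continuous by
Lemma~\ref{lem:frozen} and Proposition~\ref{prop:m}. By
\eqref{eq:growth} and \eqref{eq:moment}, there is $K>0$, independent of
$a$ and $t$, such that
\[
|(\Phi a)(t)|^4\le K\Bigl(1+\int_0^t|a(s)|^4\,ds\Bigr).
\]
Consequently $\Phi$ maps the nonempty closed set
\[
S:=\bigl\{a\in C([0,T];\R^d):\ |a(t)|^4\le Ke^{Kt}
\text{ for all }t\in[0,T]\bigr\}
\]
into itself. By Gr\"onwall's inequality, every fixed point lies in $S$.

By \eqref{eq:moment}, $\E|X_t^a|$ is bounded uniformly over $a\in S$ and
$t\in[0,T]$. So \eqref{eq:lip} and \eqref{eq:difference} give $K'>0$ with
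\[
|(\Phi a)(t)-(\Phi b)(t)|^4\le K'\int_0^t|a(s)-b(s)|^4\,ds,
\qquad a,b\in S.
\]
In terms of the equivalent norm $\|a\|_*:=\max_te^{-4K't}|a(t)|$, the
right-hand side is at most $\frac1{16}e^{16K't}\|a-b\|_*^4$. Thus
$\|\Phi a-\Phi b\|_*\le\frac12\|a-b\|_*$ on $S$, and Banach's theorem
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a$ from Proposition~\ref{prop:fixed} and let $\rho:=\rho^a$. As
$a(t)=m(\rho_t^a)$, Lemma~\ref{lem:frozen} gives
Definition~\ref{def:weak}(ii), narrow continuity and the initial
condition. Lemma~\ref{lem:moment} bounds the fourth moment.
Lemma~\ref{lem:density} gives \eqref{eq:Linfty}, and the $L^p$ bounds
follow from $\|\rho(t)\|_{L^p}^p\le\|\rho(t)\|_{L^\infty}^{p-1}$.
Finally, on any bounded open set $\Omega$ the functions $(x_i-a_i)\rho$
and $(x_i-a_i)^2\rho$ belong to $L^\infty(0,T;L^2(\Omega))$. Since
\eqref{eq:CBO} holds in the sense of distributions,
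$\partial_t\rho\in L^\infty(0,T;H^{-2}(\Omega))$.
\end{proof}

\begin{remark}
The rate in \eqref{eq:Linfty} cannot be improved. Let $L$ and $\rho_0$ be
even, and let $\rho_0$ be continuous with its maximum at the origin. The
law of $G_t\xi$ is symmetric, so the fixed point is $a=0$. By
\eqref{eq:density}, $\rho(t,\cdot)$ is continuous and
$\rho(t,0)=e^{d(\lambda+\sigma^2)t}\|\rho_0\|_{L^\infty}$.
\end{remark}

For uniqueness we use the backward equation, which can also be solved
explicitly.

\begin{lemma}[Uniqueness for the frozen equation]\label{lem:linear}
Let $a\in C([0,T];\R^d)$. Let $(\rho_t)_{t\in[0,T]}$ be a narrowly
continuous curve of probability measures that satisfies \eqref{eq:weak}
for this $a$, with $\int_0^T\!\int|x|^2\,d\rho_t\,dt<\infty$. Then
$\rho_t=\rho_t^a$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,T]$ and $\psi\in C_c^\infty(\R^d)$. For $0\le s\le\tau$,
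set
\[
F_s^i(x):=g_s^ix_i-\int_0^sa_i(\tau-r)\,dg_r^i,\qquad
v(s,x):=\E\,\psi(F_s(x)).
\]
Each $\sup_{s\le T}g_s^i$ has moments of all orders. By dominated
convergence, the functions $v$ and
\[
\partial_iv=\E\bigl[g_s^i\,(\partial_i\psi)(F_s(x))\bigr],\qquad
\partial_{ij}v=\E\bigl[g_s^ig_s^j\,(\partial_{ij}\psi)(F_s(x))\bigr]
\]
are bounded and continuous on $[0,\tau]\times\R^d$. We have $F_0(x)=x$ and
\[
dF_s^i(x)=\bigl(x_i-a_i(\tau-s)\bigr)\,g_s^i\,
(-\lambda\,ds+\sigma\,dB_s^i).
\]
The first factor is deterministic, so It\^o's formula for $\psi(F_s(x))$
gives, after taking expectations,
\[
v(s,x)=\psi(x)+\int_0^s(\A_{\tau-r}^av)(r,x)\,dr.
\]
Thus $u(t,x):=v(\tau-t,x)$ belongs to $C^{1,2}([0,\tau]\times\R^d)$ and
solves $\partial_tu+\A_t^au=0$ with $u(\tau,\cdot)=\psi$.

We now use $u$ as a test function. Given
$\varphi\in C_c^\infty([0,\tau]\times\R^d)$, apply \eqref{eq:weak} to
$\eta_n(t)\varphi$, where $\eta_n$ decreases smoothly from $1$ to $0$ on
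$[\tau-2/n,\tau-1/n]$ and is constant on either side. Letting
$n\to\infty$ and using narrow continuity, we get
\begin{equation}\label{eq:endpoint}
\int_{\R^d}\varphi(\tau,x)\,d\rho_\tau
-\int_{\R^d}\varphi(0,x)\rho_0(x)\,dx
=\int_0^\tau\!\!\int_{\R^d}(\partial_t\varphi+\A_t^a\varphi)\,d\rho_t\,dt.
\end{equation}
By smooth approximation, this holds for all compactly supported
$\varphi\in C^{1,2}([0,\tau]\times\R^d)$. Choose
$\chi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball, put
$\chi_R(x):=\chi(x/R)$ for $R\ge1$, and take $\varphi=\chi_Ru$. Then
\[
\partial_t\varphi+\A_t^a\varphi
=u\,\A_t^a\chi_R
+\sigma^2\sum_{i=1}^d(x_i-a_i(t))^2\,\partial_i\chi_R\,\partial_iu.
\]
This vanishes for $|x|<R$, and its modulus is at most a multiple of
$1+|x|^2$, uniformly in $R$ and $t$. Dominated convergence in
\eqref{eq:endpoint} yields
\[
\int_{\R^d}\psi\,d\rho_\tau=\int_{\R^d}u(0,x)\rho_0(x)\,dx.
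\]
By Lemmas~\ref{lem:frozen} and~\ref{lem:moment}, the same identity holds
for $\rho_\tau^a$. Hence $\rho_\tau=\rho_\tau^a$ for all $\tau>0$, and by
continuity also for $\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $\rho$ be a weak solution. By Proposition~\ref{prop:m}, the curve
$a(t):=m(\rho_t)$ is continuous. Lemma~\ref{lem:linear} gives
$\rho_t=\rho_t^a$, so $a(t)=m(\rho_t^a)$ for all $t$. By
Proposition~\ref{prop:fixed} this determines $a$, and hence $\rho$.
\end{proof}

Regularity follows by differentiating \eqref{eq:density}.

\begin{proof}[Proof of Lemma~\ref{lem:Hk}]
Let $a$ be the fixed point, and let $f_t(x)$ be the random function in
brackets in \eqref{eq:density}. For a multi-index $\alpha$ with
$|\alpha|\le k$, a change of variables gives
\[
\|\partial^\alpha f_t\|_{L^2}
=\|\partial^\alpha\rho_0\|_{L^2}\prod_{i=1}^d(g_t^i)^{-\alpha_i-1/2}.
\]
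By \eqref{eq:g}, the expectation of this quantity is bounded on $[0,T]$.
Fubini's theorem then shows that
$\partial^\alpha\rho(t)=\E\,\partial^\alpha f_t$ in the sense of
distributions, and Minkowski's inequality gives
$\|\partial^\alpha\rho(t)\|_{L^2}\le\E\|\partial^\alpha f_t\|_{L^2}$.
Hence $\rho\in L^\infty(0,T;H^k(\R^d))$. Since $k\ge2$ and $a$ is bounded,
the right-hand side of \eqref{eq:CBO} belongs to
$L^\infty(0,T;L^2(\Omega))$ for every bounded open set $\Omega$.
\end{proof}

\end{document}
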